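\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\ep}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\newcommand{\cF}{\mathcal F}
\newcommand{\cS}{\mathcal S}
\newcommand{\cK}{\mathcal K}
\newcommand{\wt}{\widetilde}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\DeclareMathOperator{\Relu}{ReLU}
\DeclareMathOperator{\id}{id}
\DeclareMathOperator{\sign}{sign}

\title{Are Random Signs Enough to Give a ReLU Net\\ Adversarial Examples?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study $\Relu$ networks with $L$ hidden layers in which the magnitudes of the weights are arbitrary and only the signs are random. The magnitudes enter our estimates through one number $\beta$, the sum of the reciprocals of the effective layer widths. We prove that if $L^2\beta$ is small, up to logarithmic factors, then the network is uniformly close to its linearization on a ball around a given input. As a result, the distance from any fixed $x\in\{\pm1\}^{n_0}$ to the decision boundary converges in law to the absolute value of a standard Gaussian, and one gradient step attains this distance. Earlier proofs that random $\Relu$ nets have adversarial examples use rotation invariant weights and allow at most logarithmic depth. Our results cover uniform, binary, sparse and locally connected networks. For dense networks of width $n$ they hold up to depth $\min\{n_0^{1/2},n^{1/3}\}$, again up to logarithms.
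\end{abstract}

\section{Introduction}
A neural net $f:\R^{n_0}\to\R$ has an adversarial example at $x$ if the sign of $f$ can be changed by a perturbation much shorter than $x$ \cite{SZS14}. Goodfellow, Shlens and Szegedy \cite{GSS15} proposed that such examples arise because the approximation
\begin{equation}\label{E:lin}
f(x+y)~\approx~f(x)+\ip{\nabla f(x)}{y}
\end{equation}
stays accurate all the way to the decision boundary. For a typical linear function, that boundary lies at distance of order $|x|/\sqrt{n_0}$.

A series of articles \cite{DS20,BCGT21,BBC21,MW22} confirms this explanation for random networks of fixed depth with Gaussian hidden weights. Two questions remain. The first is how much randomness the phenomenon needs. Gaussian layers are rotation invariant, whereas uniformly initialized, quantized and pruned layers are not, and one might hope that a careful choice of weight sizes and wiring makes a network robust. The second, raised in \cite{BBC21}, is how sensitivity to perturbations decreases as the depth grows. We answer the first question, and we answer the second throughout a polynomial range of depths. Our contributions are the following.

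\begin{enumerate}
\item \textbf{We prove that random signs suffice for \eqref{E:lin} to hold uniformly on a ball.} The magnitudes may be chosen by an adversary, provided that they are spread out in the sense measured by a single parameter $\beta$ (Theorem \ref{T:linear}).

\item \textbf{We find the limiting law of the distance to the decision boundary, and show that one gradient step is asymptotically an optimal attack.} Within the range of the theorem, this law is the same at every depth and for every weight distribution and wiring (Theorem \ref{T:distance}).

\item \textbf{We prove a comparison inequality that replaces all neurons near their kinks by linear neurons, with no loss per layer} (Theorem \ref{T:compare}). This is what allows polynomial depth.
\end{enumerate}

\subsection{Practical Implications}
Say that layer $j$ has effective width $k_j$ if none of its neurons supplies more than a fraction $1/k_j$ of the variance of any neuron in the next layer. For an input $x\in\{\pm1\}^{n_0}$, our asymptotic results assume only that
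\begin{equation}\label{E:cond}
L^2\beta\log^4N\to0,\qquad\text{where}\quad \beta=\sum_{j=0}^L\frac1{k_j},
\end{equation}
and $N$ is the number of neurons. Here are three examples.

For a dense net of width $n$ with i.i.d.\ uniform, binary or Gaussian weights, \eqref{E:cond} allows any depth below $\min\{n_0^{1/2},n^{1/3}\}$ by a polylogarithmic factor. In this range, depth does not increase the distance to the boundary even by a constant factor.

If every neuron has $k$ incoming weights of equal size, then \eqref{E:cond} reads $k\gg L^3\log^4N$, regardless of the wiring. Thus neither sparse nor local connectivity gives protection at such fan-ins.

Finally, the magnitudes may be those of a trained robust network. If they satisfy \eqref{E:cond}, then almost no assignment of signs to them is robust at $x$.

Our analysis has several limitations. It treats $\Relu$ nets without biases or weight sharing. The factor $\log^4N$ excludes exponentially wide layers. Some polynomial restriction on the depth is necessary \cite[Theorem 3.1]{BBC21}, but we do not prove that the power of $L$ in \eqref{E:cond} is the best possible.

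\section{Relation to Prior Work}
The closest article is that of Bartlett, Bubeck and Cherapanamjeri \cite{BBC21}. It extends results for rapidly decreasing widths \cite{DS20} and for one hidden layer \cite{BCGT21}. It shows that a Gaussian $\Relu$ net is nearly linear on a ball, and that a gradient step of length $C^L|x|/\sqrt{n_0}$ changes the sign of the output, provided that
\[
n_{\min}\geq (CL\log n_{\max})^{CL}.
\]
This confines the depth to $O(\log n_{\min}/\log\log n_{\min})$. The same article exhibits networks of depth $n_0^3$ that have constant sign on the sphere with probability at least $0.9$. Even for Gaussian weights, our results raise the admissible depth from logarithmic to polynomial and replace the factor $C^L$ by an exact limit law.

Montanari and Wu \cite{MW22} use Gaussian conditioning to treat general activations and arbitrarily large widths at fixed depth. In those two respects their results are more general than ours. Random convolutional networks, which we do not cover, are treated in \cite{Dan25,DM26}. To our knowledge, all of these articles assume that the first layer is Gaussian or at least rotation invariant. In the opposite direction, De Palma, Kiani and Lloyd \cite{DKL21} bound the distance to the boundary from below at infinite width. The global Lipschitz constant of Gaussian $\Relu$ nets of width $n\gtrsim n_0L^6\log L$ is determined up to a constant factor in \cite{DFG25}.

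Our proof uses three known ideas. The first is due to Hanin \cite{Han18}; see also \cite{HN20}. Negating the weights entering a neuron shows that its gate acts on even moments as a factor $1/2$, and the moments are then controlled by collisions of paths and hence by the sum of reciprocal widths. Lemma \ref{L:moments} is a version of this argument for unequal magnitudes and for moments of order nearly $1/\beta$. The second is the contraction principle of Ledoux and Talagrand \cite[Theorem 4.12]{LT91}. Golowich, Rakhlin and Shamir \cite{GRS18} apply it layer by layer inside a convex function, with signs attached to data points. We apply it to the signs of the network's own weights, and only at neurons near their kinks. The third is to treat changes of gates as a sparse perturbation, as in \cite{ALS19,BBC21}.

\section{Defining Linearity and Adversarial Distance}
We write $|\cdot|$ for the Euclidean norm, $|\cdot|_q$ for the $\ell^q$ norm of a vector, and $\norm{\cdot}_q$ for the $L^q$ norm of a random variable. The vector $\nabla f(x)$ is the one computed by backpropagation with $\Relu'(0)=0$.

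\subsection{Directional vs.\ Uniform Linearity}
One can ask that \eqref{E:lin} hold for a perturbation $y$ chosen before the weights are drawn. This says little about attacks, whose directions depend on the weights. One can also ask that it hold along the gradient, as in \cite{MW22}. That shows that one attack works, but does not exclude better ones. We use the strongest reading and bound
\[
\mathrm{Err}_R(f,x):=\sup_{|y|\leq R}\big|f(x+y)-f(x)-\ip{\nabla f(x)}{y}\big|.
\]

\subsection{Optimal vs.\ One-Step Attacks}
The best possible attack has length
\[
d_*(x):=\inf\{|y|:~f(x+y)f(x)<0\}.
\]
We compare it with the gradient step and the sign step of \cite{GSS15}, each taken with overshoot $\kappa>0$:
\[
y_{\mathrm{grad}}=-(1+\kappa)f(x)\frac{\nabla f(x)}{|\nabla f(x)|^2},\qquad
y_{\mathrm{sign}}=-(1+\kappa)f(x)\frac{\sign\nabla f(x)}{|\nabla f(x)|_1}.
\]
A step $y$ \emph{succeeds} if $f(x+y)f(x)<0$.

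\section{Notation and Main Results}
\subsection{Definition of Random Networks}
Let $V_0,\dots,V_{L+1}$ be layers of sizes $n_0,\dots,n_L,1$, where $L\geq1$ and $V_{L+1}=\{o\}$. Neurons in $V_1,\dots,V_L$ are called hidden. Let $N\geq3$ be the total number of neurons and put $\lambda=\lceil\log N\rceil\geq2$.

\begin{definition}[Nets with Random Signs]\label{D:net}
Fix numbers $m_{vu}\geq0$ for $u\in V_j$, $v\in V_{j+1}$, and let $\omega_{vu}$ be independent uniform signs. On input $x$, set $h_i=x_i$ for $i\in V_0$ and
\[
z_v=\sum_u\omega_{vu}m_{vu}h_u,\qquad h_v=\Relu(z_v),\qquad f(x)=z_o.
\]
\end{definition}

Any net with independent symmetric weights has this form once we condition on the magnitudes. We now rescale the neurons. Define
\[
c_v^2=\sum_im_{vi}^2,\quad P_{vi}=\frac{m_{vi}^2}{c_v^2}\quad(v\in V_1),\qquad
c_v^2=\frac12\sum_um_{vu}^2c_u^2,\quad P_{vu}=\frac{m_{vu}^2c_u^2}{2c_v^2}\quad(v\in V_j,~j\geq2).
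\]
A neuron with $c_v=0$ is identically zero, and we assume that there are none. Each row of $P$ sums to one. By homogeneity, the variables $Z_v=z_v/c_v$ satisfy
\begin{equation}\label{E:net}
Z_v=\sum_u\omega_{vu}\sqrt{P_{vu}}\,H_u,
\end{equation}
where $H_i=x_i$ for inputs and $H_u=\sqrt2\Relu(Z_u)$ for hidden neurons. We write $Z_v(x)$ to show the input, and set $F=f/c_o=Z_o$.

The matrix $P$ defines a random path that runs backwards through the layers. Let $\pi(u)$ be the probability that the path started at $o$ visits $u$. The \emph{effective widths} $k_0,\dots,k_L$ and the parameter $\beta$ are given by
\[
\frac1{k_j}=\max_{v\in V_{j+1},\,u\in V_j}P_{vu},\qquad
\beta=\frac{\max\{1,|x|_\infty^2\}}{k_0}+\sum_{j=1}^L\frac1{k_j}.
\]
Note that $k_j\leq n_j$, and that $\pi(u)\leq1/k_j$ for $u\in V_j$. We call an input $x$ \emph{admissible} if
\[
\frac12\leq\sum_iP_{vi}x_i^2\leq2\qquad\text{for all }v\in V_1,
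\]
and we then put $\nu^2=\sum_{i\in V_0}\pi(i)x_i^2\in[1/2,2]$. Every $x\in\{\pm1\}^{n_0}$ is admissible for every network, with $\nu=1$.

\subsection{Results}
Throughout, $C$ and $c$ denote positive absolute constants that may change from line to line.

\begin{theorem}\label{T:linear}
Consider a net as in Definition \ref{D:net} and an admissible input $x$. Let $R\geq1$ and set
\[
\ep=\left(R^2L^2\beta\lambda^4\right)^{1/12}.
\]
For every $t\in(0,1]$, with probability at least $1-C\ep/t$,
\[
\mathrm{Err}_R(F,x)\leq tR\qquad\text{and}\qquad\big||\nabla F(x)|-1\big|\leq t.
\]
\end{theorem}

The proof is in Appendix \ref{S:linear}. We have not optimized the exponent $1/12$ or the power of $\lambda$. Because the estimate is uniform on the ball, it bounds $d_*$ from both sides.

\begin{theorem}\label{T:distance}
Consider any sequence of nets as in Definition \ref{D:net} and admissible inputs for which $L^2\beta\lambda^4\to0$. Fix $\kappa>0$.
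\begin{itemize}
\item[(i)] $d_*(x)/\nu$ converges in law to the absolute value of a standard Gaussian.
\item[(ii)] $y_{\mathrm{grad}}$ succeeds with probability tending to one, and $|y_{\mathrm{grad}}|/d_*(x)\to1+\kappa$ in probability.
\item[(iii)] If $n_0/k_0$ is bounded, then $y_{\mathrm{sign}}$ succeeds with probability tending to one, and $\sqrt{n_0}\,|y_{\mathrm{sign}}|_\infty$ is bounded in probability.
\end{itemize}
\end{theorem}

\begin{corollary}\label{C:iid}
Suppose that the weights are i.i.d.\ from a fixed non-degenerate symmetric subgaussian law, up to an arbitrary positive factor in each layer. Suppose that $x\neq0$ and
\[
L^2\Bigg(\frac{|x|_\infty^2}{|x|^2}+\sum_{j=1}^L\frac1{n_j}\Bigg)\log^5N\to0.
\]
Then $\sqrt{n_0}\,d_*(x)/|x|$ converges in law to the absolute value of a standard Gaussian, and the conclusion of (ii) holds. If the law is bounded, so does the conclusion of (iii). For Gaussian weights, $|x|_\infty^2/|x|^2$ may be replaced by $1/n_0$.
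\end{corollary}

Both statements are proved in Appendix \ref{S:distance}. They rest on a comparison inequality, for which we need some more notation. Fix $\tau>0$. The \emph{reference pass} $(\wt Z,\wt H)$ is the solution of \eqref{E:net} with
\[
\wt H_i=x_i,\qquad\wt H_u=\sqrt2\,\wt Z_u\one\{\wt Z_u>\tau\}.
\]
Call a hidden neuron $v$ \emph{regular} if the event $|\wt Z_v|\leq\tau$ has conditional probability at most $2\tau$, given the signs of the weights entering earlier layers. Regularity depends only on the values of $\wt H$ in the preceding layer. Define two disjoint sets of hidden neurons,
\[
A=\{u:~\wt Z_u>\tau\},\qquad B=\{u:~u\text{ is regular and }|\wt Z_u|\leq\tau\}.
\]
For a function $\phi:\R\to\R$, a vector $y\in\R^{n_0}$ and a vector $r$ indexed by the hidden neurons, let $Z^\phi(y,r)$ be the solution of \eqref{E:net} with
\begin{equation}\label{E:sur}
H_i=x_i+y_i,\qquad H_u=\sqrt2\big(\one_A(u)Z_u+\one_B(u)\phi(Z_u)\big)+r_u.
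\end{equation}
Thus the gates outside $B$ are frozen, and $r$ will be used to correct the frozen gates that are wrong. We use the three choices $\phi=0,\Relu,\id$. The first and the last give affine functions of $(y,r)$, and $Z^0(0,0)=\wt Z$.

\begin{theorem}\label{T:compare}
Let $\cK$ be a non-empty compact set of pairs $(y,r)$ that is invariant under changing the sign of any coordinate of $r$. Let $a$ be a deterministic vector indexed by the non-input neurons, and let $G:\R\to\R$ be convex and non-decreasing. Let $\Psi(y)$ be either $\wt Z$ or $Z^0(y,0)$. Then
\[
\E\,G\Big(\sup_{(y,r)\in\cK}\ip{a}{Z^{\Relu}(y,r)-\Psi(y)}\Big)
~\leq~\E\,G\Big(\sup_{(y,r)\in\cK}\ip{a}{Z^{\id}(y,r)-\Psi(y)}\Big).
\]
\end{theorem}

Theorem \ref{T:compare} makes no assumption on the depth or the magnitudes. We prove it in Appendix \ref{S:compare}.

\appendix

\section{Proof of Theorem \ref{T:compare}}\label{S:compare}
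We start with the one-sign step of the contraction principle \cite{LT91}, and include its short proof.

\begin{lemma}\label{L:two}
Let $\alpha,z$ be bounded real functions on a non-empty set, let $b\in\R$, and put
\[
X_\pm=\sup\big(\alpha\pm b\Relu(z)\big),\qquad Y_\pm=\sup(\alpha\pm bz).
\]
Then $G(X_+)+G(X_-)\leq G(Y_+)+G(Y_-)$ for every convex non-decreasing $G$.
\end{lemma}
\begin{proof}
Let $X_1\geq X_2$ and $Y_1\geq Y_2$ be the two pairs in decreasing order. Since $|\Relu(z)|\leq|z|$, we have $X_1\leq Y_1$. Since $\Relu$ is $1$-Lipschitz,
\[
X_1+X_2\leq\sup_{t,t'}\big(\alpha(t)+\alpha(t')+|b|\,|z(t)-z(t')|\big)=Y_1+Y_2.
\]
If $X_2\leq Y_2$, the claim follows by monotonicity. Otherwise $Y_2<X_2\leq X_1$, and convexity gives
\[
G(X_2)-G(Y_2)\leq G(X_1+X_2-Y_2)-G(X_1)\leq G(Y_1)-G(X_1).\qedhere
\]
\end{proof}

To apply the lemma, we need signs that can be changed without affecting $A$ and $B$. Fix a vector $\zeta$ of signs indexed by the hidden neurons. Let $\Theta_\zeta$ be the map that replaces $\omega_{vu}$ by $\zeta_u\omega_{vu}$ for all $u\in B$ and all $v$.

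We have $\wt H_u=0$ for $u\in B$. By induction on the layers, $\Theta_\zeta$ therefore leaves the reference pass unchanged, and with it the sets $A$ and $B$. It leaves $Z^0(y,0)$ unchanged for the same reason. In particular, $\Theta_\zeta$ is an involution of the finite set of sign configurations, so it preserves the uniform measure.

Let $Z^{\phi,\zeta}$ be defined as in \eqref{E:sur}, with $\zeta_u\phi(Z_u)$ in place of $\phi(Z_u)$. Applying $\Theta_\zeta$ turns $Z^\phi(y,r)$ into $Z^{\phi,\zeta}(y,r')$, where $r'$ differs from $r$ only in the signs of some coordinates. By the invariance of $\cK$, neither side of the desired inequality changes if we replace $Z^\phi$ by $Z^{\phi,\zeta}$ and average over uniform $\zeta$. We may thus fix $\omega$ and prove the inequality for the average over $\zeta$ alone.

We replace $\Relu$ by $\id$ at the neurons of $B$ one at a time, going from the last hidden layer to the first. When we reach $u$, every neuron in a later layer is already affine. The expression inside the supremum then has the form
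\[
\alpha(y,r)+\zeta_u\,b\,\Relu\big(Z_u(y,r)\big).
\]
Here $\alpha$, $Z_u$ and $b$ do not depend on $\zeta_u$, and $b$ does not depend on $(y,r)$. Making $u$ linear turns this expression into $\alpha+\zeta_ubZ_u$. By Lemma \ref{L:two}, applied with the other coordinates of $\zeta$ fixed, the replacement cannot decrease the expectation. After the last replacement we arrive at $Z^{\id,\zeta}$, which proves the theorem.\hfill$\square$

\section{Proof of Theorem \ref{T:linear}}\label{S:linear}
We may assume that $\ep$ is below any fixed absolute constant, since otherwise the claim is trivial for large $C$. Choose
\[
\tau=\frac{\ep^3}{L\lambda}=\frac{R\lambda\sqrt\beta}{\ep^3},\qquad
D=\frac\lambda\ep,\qquad
s=\left\lceil\frac{R^2}{\ep^2\tau^2}\right\rceil,\qquad
Q=\tau\sqrt s,\qquad p=4s\lambda.
\]
Since $R^2/(\ep\tau)^2=\ep^4/(\lambda^2\beta)\geq1$, these choices give
\begin{equation}\label{E:par}
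\frac R\ep\leq Q\leq\frac{2R}\ep,\qquad
p\beta\leq\frac{8\ep^4}\lambda,\qquad
L\tau D=\ep^2,\qquad
\frac1N\leq\beta\leq\tau,\qquad
\sqrt{\lambda\beta}\leq\ep^3\tau.
\end{equation}
Because $N^{1/\lambda}\leq e$, H\"older's inequality shows that for every random variable $W\geq0$ and event $E$,
\begin{equation}\label{E:holder}
\E[W\one_E]\leq\norm{W}_\lambda\P(E)^{1-1/\lambda}\leq e\norm{W}_\lambda\big(\P(E)+1/N\big).
\end{equation}

The proof has five steps. We bound moments of linear signals, show that all neurons are regular, show that fewer than $s$ frozen gates are wrong at any point of the ball, compare gradients, and finally estimate the output.

\subsection{Moments of Linear Signals}
Let $\xi$ be a standard Gaussian vector in $\R^{n_0}$, independent of the signs. Let $\cF_j$ be generated by $\xi$ and the signs of the weights entering layers $1,\dots,j$.

A \emph{signal started at layer $j_0$} consists of variables $O_u$, for $u$ in layers $j_0,\dots,L$, together with
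\[
T_v=\sum_u\omega_{vu}\sqrt{P_{vu}}\,O_u,\qquad\sigma_v^2=\sum_uP_{vu}O_u^2
\]
for $v$ in layers after $j_0$. We set $T_v=\sigma_v=0$ in the remaining layers. For hidden $u\in V_j$ with $j>j_0$, we require that $O_u$ be determined by $\cF_{j-1}$ and the row $\omega_{u\cdot}$, and that
\begin{equation}\label{E:signal}
O_u^2\leq2\chi_uT_u^2+4\,\one_B(u)\big(T_u^2+D\theta\big).
\end{equation}
Here $\theta\geq0$ is a constant, and $\chi_u$ is either $\one_A(u)$ or $\one\{Z_u(x)>0\}$. We allow two kinds of initial values.
\begin{itemize}
\item The $O_u$ with $u\in V_{j_0}$ are deterministic. The \emph{size} $b$ of the signal is then given by $b^2=\theta+\max_{v\in V_{j_0+1}}\sigma_v^2$.
\item We have $j_0=0$, $O_i=\xi_i$ and $\theta=0$. The size is then $b=1$.
\end{itemize}

\begin{lemma}\label{L:moments}
For a signal of size $b$, every non-input neuron $v$, every integer $1\leq q\leq2p$ and every deterministic $a$ with $|a|\leq1$,
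\[
\norm{\sigma_v^2}_q\leq e^{C\ep^2}b^2,\qquad
\norm{T_v^2}_q\leq Cq\,b^2,\qquad
\norm{\ip aT}_p\leq Cb\sqrt p.
\]
\end{lemma}
\begin{proof}
Put $S_v=\sigma_v^2+\theta$. Fix a hidden $u\in V_j$ with $j>j_0$, and write $\E'$ for expectation given $\cF_{j-1}$. Khintchine's inequality gives, for integers $\mu\geq1$,
\begin{equation}\label{E:khin}
\E'T_u^{2\mu}\leq(2\mu-1)!!\,\sigma_u^{2\mu}\leq2^{\mu-1}\mu!\,\sigma_u^{2\mu}.
\end{equation}
Negating the row $\omega_{u\cdot}$ negates $T_u$, $\wt Z_u$ and $Z_u(x)$. The gate $\chi_u$ is open for at most one of the two rows, so $\E'[2\chi_uT_u^2]\leq\sigma_u^2$. By the definition of $B$ we have $\E'\one_B(u)\leq2\tau$. Hence the conditional form of \eqref{E:holder} gives $\E'[T_u^2\one_B(u)]\leq C\lambda\tau\sigma_u^2$. Since $\lambda\leq D$, it follows that
\[
\E'[O_u^2+\theta]\leq(1+\eta)S_u,\qquad\eta=C\tau D.
\]
For higher moments, we use $O_u^2+\theta\leq6T_u^2+\theta+4D\theta\one_B(u)$. Together with \eqref{E:khin} and $\tau D\leq1$, this bounds the conditional $\mu$-th moment by $C^\mu\mu!\,D^{\mu-1}S_u^\mu$. So for an absolute constant $C_1\geq2$ and all $\mu\geq1$,
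\begin{equation}\label{E:mult}
\E'(O_u^2+\theta)^\mu\leq w(\mu)S_u^\mu,\qquad w(\mu):=(1+\eta)^\mu(C_1D)^{\mu-1}\mu!.
\end{equation}
We set $w(0)=1$.

Now let $v\in V_{j+1}$, so that $S_v=\sum_uP_{vu}(O_u^2+\theta)$. Expand $S_v^q$ as a sum over tuples $(u_1,\dots,u_q)$, and let $\mu_u$ be the number of times that $u$ occurs in a tuple. The $O_u$ are independent given $\cF_{j-1}$. Applying \eqref{E:mult} and then H\"older's inequality yields
\[
\E S_v^q\leq\Big(\max_{u\in V_j}\E S_u^q\Big)\sum_{u_1,\dots,u_q}~\prod_{i=1}^qP_{vu_i}\prod_uw(\mu_u).
\]
To bound the sum, add the $u_i$ one at a time. If $u_i$ has not occurred before, then $\prod_uw(\mu_u)$ gains a factor $1+\eta$. If it has occurred $\mu\geq1$ times, the factor is at most $(1+\eta)2C_1D\mu$. Since $P_{vu}\leq1/k_j$, the average factor at step $i$ is at most $(1+\eta)(1+2C_1D(i-1)/k_j)$. Therefore
\[
\norm{S_v}_q\leq(1+\eta)\,e^{C_1Dq/k_j}\max_{u\in V_j}\norm{S_u}_q.
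\]
For Gaussian initial values we have $\E\xi_i^{2\mu}\leq w(\mu)$, so the same count gives $\norm{S_v}_q\leq(1+\eta)e^{C_1Dq/k_0}$ for $v\in V_1$. In either case, iterating over the layers and using \eqref{E:par}, we obtain
\[
\norm{S_v}_q\leq e^{(L+1)\eta+C_1Dq\beta}\,b^2\leq e^{C\ep^2}b^2.
\]
This is the first claim. The second follows from it and from \eqref{E:khin}, which also holds at the output neuron.

For the third claim we may assume $b>0$. Put $W=\sum_va_v^2\sigma_v^2$, so that $\norm W_{2p}\leq2b^2$ for small $\ep$. Conditioning on one layer at a time and using $\cosh z\leq e^{z^2/2}$, we see that $\E\exp(\gamma\ip aT-\gamma^2W/2)\leq1$ for all $\gamma\in\R$. Hence, for $z\geq1$,
\[
\P\big(|\ip aT|\geq\sqrt{8p}\,bz\big)\leq\P(W>2b^2z)+2e^{-2pz}\leq3z^{-2p}.
\]
Integrating this tail bound completes the proof.
\end{proof}

\subsection{The Reference Pass}
\begin{lemma}\label{L:regular}
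With probability at least $1-2N^{-2}$, every hidden neuron is regular. Moreover, $\wt Z_o/\nu$ converges in law to a standard Gaussian along any sequence with $\ep\to0$.
\end{lemma}
\begin{proof}
The reference pass is a signal of size at most $\sqrt2$, with $O=\wt H$, $T=\wt Z$ and $\theta=0$. Take $q=3\lambda$. By Lemma \ref{L:moments} we have $\|\wt Z_u^2\|_q\leq Cq$. By Markov's inequality, all $|\wt Z_u|$ are at most $C\sqrt\lambda$ outside an event of probability $N^{-2}$.

Fix $v\in V_j$ with $1\leq j\leq L+1$, and let $\pi_v(u)$ be the probability that the backward path from $v$ visits $u$. For $0\leq i<j$ put
\[
M_i=\sum_{u\in V_i}\pi_v(u)\wt H_u^2.
\]
Then $M_{j-1}=\sigma_v^2$, and $M_0\in[1/2,2]$ by admissibility. For $u\in V_i$ with $i\geq1$, negating the row of $u$ shows that
\[
\E[\wt H_u^2\mid\cF_{i-1}]=\E\big[\wt Z_u^2\one\{|\wt Z_u|>\tau\}\mid\cF_{i-1}\big]\in[\sigma_u^2-\tau^2,\sigma_u^2].
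\]
Also $\sum_{u\in V_i}\pi_v(u)\sigma_u^2=M_{i-1}$. So, up to an error of at most $L\tau^2$, the difference $\sigma_v^2-M_0$ is the sum of the martingale differences
\[
d_u=\pi_v(u)\big(\wt H_u^2-\E[\wt H_u^2\mid\cF_{i-1}]\big),\qquad u\in V_i,\quad1\leq i<j,
\]
ordered by layer. We use the inequality $\norm{\sum d_u}_q^2\leq(q-1)\sum\norm{d_u}_q^2$, which holds for all martingale differences and $q\geq2$ \cite{Rio09}. Since $\norm{d_u}_q\leq Cq\pi_v(u)$ and $\sum_u\pi_v(u)^2\leq\beta$, it gives
\begin{equation}\label{E:var}
\norm{\sigma_v^2-M_0}_q\leq L\tau^2+Cq^{3/2}\sqrt\beta\leq C\ep^6.
\end{equation}
Thus all $\sigma_v$ are at least $1/2$, outside another event of probability $N^{-2}$.

Outside these two events, every coefficient $\sqrt{P_{vu}}\,\wt H_u$ is at most $C\sqrt{\lambda\beta}$ in absolute value. By the Berry--Esseen theorem, the distribution function of $\wt Z_v/\sigma_v$ given $\cF_{j-1}$ is then within $C\sqrt{\lambda\beta}\leq C\ep^3\tau$ of the standard Gaussian one. Consequently,
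\[
\P\big(|\wt Z_v|\leq\tau\mid\cF_{j-1}\big)\leq\frac{4\tau}{\sqrt{2\pi}}+C\ep^3\tau\leq2\tau.
\]
For $v=o$ we have $M_0=\nu^2$, so the same Gaussian approximation and \eqref{E:var} prove the second claim.
\end{proof}

\subsection{Few Frozen Gates Are Wrong}
Let $\cS$ be the set of vectors indexed by the hidden neurons that have norm at most $1$ and at most $s$ non-zero coordinates. Taking a $1/2$-net of the unit ball on each support gives a set $\cS_0\subset\cS$ with
\begin{equation}\label{E:net2}
\#\cS_0\leq(5N)^s\leq e^p,\qquad\sup_{a\in\cS}\ip az\leq2\max_{a\in\cS_0}\ip az\quad\text{for all }z.
\end{equation}
We will apply Theorem \ref{T:compare} to
\[
\cK=\{(y,r):~|y|\leq R,~r\in2Q\cS\}.
\]

Subtracting the reference pass from \eqref{E:sur}, we see that $T=Z^{\id}(y,r)-\wt Z$ solves \eqref{E:net} with activations
\[
O_i=y_i,\qquad O_u=\sqrt2\,\one_{A\cup B}(u)T_u+\sqrt2\,\one_B(u)\wt Z_u+r_u.
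\]
By linearity we can write
\begin{equation}\label{E:dec}
Z^{\id}(y,r)-\wt Z=Jy+Kr+U,
\end{equation}
where the three terms are the responses to $y$, to $r$ and to the sources $\sqrt2\,\one_B(u)\wt Z_u$. We claim that for every deterministic $a$ with $|a|\leq1$,
\begin{equation}\label{E:three}
\big\||J^\top a|\big\|_p\leq C,\qquad
\Big\|\sup_{r\in\cS}\ip a{Kr}\Big\|_p\leq C\ep^2,\qquad
\norm{\ip aU}_p\leq C\sqrt\ep\,Q.
\end{equation}
Each bound follows from Lemma \ref{L:moments}.

First, $J\xi$ is a signal of size $1$. Given the signs, $\ip a{J\xi}$ is a centered Gaussian with standard deviation $|J^\top a|$. The $L^p$ norm of a standard Gaussian is at least $c\sqrt p$, which cancels the factor $\sqrt p$ in the lemma.

Second, fix $r\in\cS_0$ and let $r^{(j)}$ be its restriction to $V_j$. Then $Kr^{(j)}$ is a signal started at layer $j$, of size at most $|r^{(j)}|/\sqrt{k_j}$. By the Cauchy--Schwarz inequality,
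\[
\norm{\ip a{Kr}}_p\leq C\sqrt p\sum_j\frac{|r^{(j)}|}{\sqrt{k_j}}\leq C\sqrt{p\beta}\leq C\ep^2.
\]
By \eqref{E:net2}, passing to the supremum over $\cS$ costs a factor of at most $2e$.

Third, $|\wt Z_u|\leq\tau$ on $B$, so $U$ is a signal with zero initial values and $\theta=\tau^2/D$. Its size is $\tau/\sqrt D$, and $\tau\sqrt{p/D}=2\sqrt\ep\,Q$. This proves \eqref{E:three}.

\begin{lemma}\label{L:boot}
There is an event $\Omega$ of probability at least $1-1/N$ on which all hidden neurons are regular and the following hold for every $|y|\leq R$.
\begin{itemize}
\item[(a)] Fewer than $s$ hidden neurons satisfy $|Z_u(x+y)-\wt Z_u|>\tau$.
\item[(b)] There is $r\in2Q\cS$ with $Z(x+y)=Z^{\Relu}(y,r)$.
\end{itemize}
\end{lemma}
\begin{proof}
Put
\[
X=\sup_{a\in\cS}~\sup_{(y,r)\in\cK}\ip a{Z^{\Relu}(y,r)-\wt Z}.
\]
For each $a\in\cS_0$, apply Theorem \ref{T:compare} with $G(z)=\max\{z,0\}^p$ and $\Psi=\wt Z$. By \eqref{E:net2}, \eqref{E:dec} and \eqref{E:three},
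\[
\norm X_p\leq C\big(R+\ep^2Q+\sqrt\ep\,Q\big)\leq C\sqrt\ep\,Q.
\]
Hence $\P(X\geq Q)\leq(C\sqrt\ep)^p\leq N^{-2}$. Let $\Omega$ be the event that $X<Q$ and all hidden neurons are regular. By Lemma \ref{L:regular}, $\P(\Omega^c)\leq3N^{-2}\leq1/N$.

Assume that $\Omega$ holds, and fix $|y|\leq R$. Write $\Delta_u=Z_u(x+y)-\wt Z_u$. Define $r_u=0$ for $u\in B$, and
\[
r_u=\sqrt2\big(\Relu(Z_u(x+y))-\one_A(u)Z_u(x+y)\big)\qquad\text{for }u\notin B.
\]
Let $r^{\leq j}$ be the restriction of $r$ to layers $1,\dots,j$. By construction, $Z^{\Relu}(y,r^{\leq j})$ agrees with $Z(x+y)$ in layers $1,\dots,j+1$.

Every hidden $u\notin B$ has $|\wt Z_u|>\tau$. Moreover, $r_u\neq0$ only if $Z_u(x+y)$ and $\wt Z_u$ have opposite signs. Therefore
\begin{equation}\label{E:res}
|r_u|\leq\sqrt2\,|\Delta_u|\,\one\{|\Delta_u|>\tau\}.
\end{equation}

We show by induction that $r^{\leq j}\in2Q\cS$. This is clear for $j=0$. Suppose that it holds for some $j<L$. Since $X<Q$, any set of at most $s$ coordinates of $\Delta$ in layers $1,\dots,j+1$ has Euclidean norm less than $Q=\tau\sqrt s$. So fewer than $s$ of the coordinates in these layers exceed $\tau$ in absolute value, and together they have norm less than $Q$. By \eqref{E:res}, $r^{\leq j+1}\in2Q\cS$. The last step of the induction gives both (a) and (b).
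\end{proof}

\subsection{Comparing Gradients}
Let $\wt g$ and $g^{\id}$ be the gradients of the affine functions $y\mapsto Z_o^0(y,0)$ and $y\mapsto Z_o^{\id}(y,0)$. Thus $\wt g$, $g^{\id}$ and $\nabla F(x)$ are computed by backpropagation with the gates $\one_A$, $\one_{A\cup B}$ and $\one\{Z_u(x)>0\}$, respectively.

\begin{lemma}\label{L:grad}
We have
\[
\E|g^{\id}-\wt g|^2\leq C\ep^3,\qquad\E|\nabla F(x)-\wt g|^2\leq C\ep^3,\qquad\E\big||\wt g|-1\big|\leq C\ep.
\]
\end{lemma}
\begin{proof}
Let $g$ be either $g^{\id}$ or $\nabla F(x)$, and let $\psi_u$ be its gates. Consider the two signals started from $\xi$ with
\[
O_u=\sqrt2\,\psi_uT_u,\qquad\wt O_u=\sqrt2\,\one_A(u)\wt T_u.
\]
Then $T_o=\ip g\xi$ and $\wt T_o=\ip{\wt g}\xi$. Put $e_v=\E(T_v-\wt T_v)^2$. We have $e_o=\E|g-\wt g|^2$ and $e_v=\sum_uP_{vu}\E(O_u-\wt O_u)^2$, which vanishes on $V_1$.

Let $E_u$ be the event $\psi_u\neq\one_A(u)$. Then
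\[
(O_u-\wt O_u)^2\leq2\,\one_A(u)(T_u-\wt T_u)^2+2\,\one_{E_u}(T_u^2+\wt T_u^2).
\]
Negating the row of $u$ shows that the first term has mean at most $e_u$. We bound the second by \eqref{E:holder} and Lemma \ref{L:moments}. Iterating over the layers gives
\begin{equation}\label{E:eo}
e_o\leq C\lambda\sum_{u\text{ hidden}}\pi(u)\big(\P(E_u)+1/N\big).
\end{equation}
The numbers $\pi(u)$ in this sum add up to $L$, and each is at most $\beta$.

If $g=g^{\id}$, then $\P(E_u)=\P(u\in B)\leq2\tau$. If $g=\nabla F(x)$, then Lemma \ref{L:boot}(a) with $y=0$ shows that on $\Omega$ the event $E_u$ occurs for fewer than $s$ neurons outside $B$. In both cases, \eqref{E:eo} and \eqref{E:par} yield
\[
e_o\leq C\lambda\big(L\tau+s\beta+L/N\big)\leq C\ep^3.
\]

For the last claim, negating the row of $u$ gives $\E\wt O_u^2=\E\wt T_u^2-\E[\wt T_u^2\one\{|\wt Z_u|\leq\tau\}]$. We also have $\P(|\wt Z_u|\leq\tau)\leq2\tau+1/N$. Iterating and using \eqref{E:holder} as before,
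\[
\E|\wt g|^2=\E\wt T_o^2=1-\sum_{u\text{ hidden}}\pi(u)\,\E\big[\wt T_u^2\one\{|\wt Z_u|\leq\tau\}\big]\geq1-C\ep^3.
\]
On the other hand, \eqref{E:khin} and the first bound in Lemma \ref{L:moments} give
\[
3\,\E|\wt g|^4=\E\wt T_o^4\leq3e^{C\ep^2}.
\]
Hence $\E(|\wt g|^2-1)^2\leq C\ep^2$. The claim follows because $\big||\wt g|-1\big|\leq\big||\wt g|^2-1\big|$.
\end{proof}

\subsection{The Output}
Since $Z_o^0(y,0)=\wt Z_o+\ip{\wt g}y$, the quantity to control is
\[
Y=\sup_{(y,r)\in\cK}\big|Z_o^{\Relu}(y,r)-\wt Z_o-\ip{\wt g}y\big|.
\]
Apply Theorem \ref{T:compare} with $G(z)=\max\{z,0\}$ and $\Psi(y)=Z^0(y,0)$, taking $a$ to be the coordinate vector of $o$ and then its negative. By \eqref{E:dec},
\[
\E Y\leq2\,\E\Big[R\,|g^{\id}-\wt g|+2Q\sup_{r\in\cS}|(Kr)_o|+|U_o|\Big].
\]
The first term has mean at most $C\ep R$ by Lemma \ref{L:grad}. The second has mean at most $C\ep^2Q\leq C\ep R$ by \eqref{E:three}. The third has mean at most $C\tau\leq C\ep R$ by Lemma \ref{L:moments} with $q=1$. Together with Lemma \ref{L:boot}(b), this shows that
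\begin{equation}\label{E:final}
\E Y\leq C\ep R,\qquad\text{and}\qquad\sup_{|y|\leq R}\big|F(x+y)-\wt Z_o-\ip{\wt g}y\big|\leq Y\quad\text{on }\Omega.
\end{equation}
In particular, on $\Omega$,
\[
\mathrm{Err}_R(F,x)\leq2Y+R\,|\nabla F(x)-\wt g|.
\]
Since $\P(\Omega^c)\leq1/N\leq\ep$, Theorem \ref{T:linear} now follows from Lemma \ref{L:grad} and Markov's inequality.\hfill$\square$

\section{Proof of Theorem \ref{T:distance} and Corollary \ref{C:iid}}\label{S:distance}
Let $\ep_1=(L^2\beta\lambda^4)^{1/12}$, which tends to zero. By Lemma \ref{L:regular} and \eqref{E:final} with $R=1$ and $y=0$, the ratio $F(x)/\nu$ converges in law to a standard Gaussian. In particular, $|F(x)|$ and $1/|F(x)|$ are bounded in probability.

Next apply Theorem \ref{T:linear} with $R=\ep_1^{-1/4}$ and $t=\ep_1^{1/2}$. Then $\ep=\ep_1^{23/24}$, so $R\to\infty$, while $tR\to0$ and $\ep/t\to0$. It follows that
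\begin{equation}\label{E:asym}
\mathrm{Err}_R(F,x)\to0\qquad\text{and}\qquad|\nabla F(x)|\to1\qquad\text{in probability}.
\end{equation}
Let $d_0=|F(x)|/|\nabla F(x)|$. With probability tending to one, $(1+\kappa)d_0\leq R$ and $\mathrm{Err}_R(F,x)<\kappa|F(x)|$. The linearization of $F$ takes the value $-\kappa F(x)$ at $x+y_{\mathrm{grad}}$, so on this event $y_{\mathrm{grad}}$ succeeds. On the same event, if $\kappa<1$, no $y$ with $|y|\leq(1-\kappa)d_0$ succeeds. As $\kappa$ can be taken arbitrarily small, $d_*(x)/d_0\to1$ in probability. This proves (i) and (ii).

For (iii), the coordinate $\partial_iF(x)$ is the output of a signal with the true gates, started from the $i$-th coordinate vector. Its size is at most $k_0^{-1/2}$. Lemma \ref{L:moments} therefore gives $\E|\nabla F(x)|_4^4\leq Cn_0/k_0^2$, which is $O(1/n_0)$ by assumption. By H\"older's inequality,
\[
|\nabla F(x)|_1\geq|\nabla F(x)|^3\big/|\nabla F(x)|_4^2.
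\]
Hence $\sqrt{n_0}\,|y_{\mathrm{sign}}|_\infty$ is bounded in probability, and so is $|y_{\mathrm{sign}}|$. The linearization takes the value $-\kappa F(x)$ at $x+y_{\mathrm{sign}}$ as well, so \eqref{E:asym} completes the proof of Theorem \ref{T:distance}.

We turn to the corollary, where constants may depend on the weight law. By homogeneity, we may assume that $|x|^2=n_0$ and $\E m_{vu}^2=1$. For weights $\alpha_u\geq0$ that sum to one, Bernstein's inequality gives
\[
\P\Big(\Big|\sum_u\alpha_um_{vu}^2-1\Big|>\frac1\lambda\Big)\leq2\exp\Big(-\frac{c}{\lambda^2\max_u\alpha_u}\Big).
\]
Apply this to every $v\in V_1$, both with $\alpha_i=1/n_0$ and with $\alpha_i=x_i^2/n_0$. Then apply it to every $v\in V_{j+1}$, conditionally on the earlier layers, with $\alpha_u$ proportional to $c_u^2$.

As long as none of these deviations has occurred, the numbers $c_u^2$ within a layer agree up to a factor of $3$, so that $\alpha_u\leq3/n_j$. By the hypothesis, each deviation then has probability at most $e^{-\lambda^3}$ far enough along the sequence. So with probability tending to one, none of them occurs and $\max m_{vu}^2\leq C\lambda$.

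For such magnitudes, $x$ is admissible, $\nu=1+O(1/\lambda)$, and $1/k_j\leq C\lambda/n_j$ for all $j$. If the law is bounded, then $1/k_j\leq C/n_j$. Hence $L^2\beta\lambda^4\to0$, and Theorem \ref{T:distance} applies conditionally on the magnitudes. Its conclusions are uniform over these magnitudes, because it holds along every sequence.

Finally, Gaussian weights are invariant under rotations of the input, which preserve $d_*$ and commute with the gradient step. In that case we may take $x=(1,\dots,1)$.\hfill$\square$

\end{document}
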